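# THE UNIFORM ERROR OF A NEAREST NEIGHBOR DENSITY ESTIMATE COMPUTED ONLY AT THE OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Consider a random sample $X_1,\dots,X_n$ from a uniformly continuous density $f$ on $\mathbb R^d$, with $d$ fixed. Let $\hat f_n$ be the estimate of Loftsgaarden and Quesenberry [10] based on $k$ neighbors, where $k/\log n\to\infty$ and $k/n\to0$. For $d=1$, Moore and Henrichon [12] proposed computing $\hat f_n$ only at the observations and holding each value until the next observation. They proved that this step function $f_n^*$, like $\hat f_n$, is uniformly consistent when $f$ is positive. This note determines how much uniform accuracy the shortcut can gain or lose, with no further assumption on $f$.

On the line, the uniform error of $f_n^*$ is asymptotically between $1/3$ and $2$ times that of $\hat f_n$. Both constants are attained, along subsequences, by a single positive density.

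In $\mathbb R^d$ we give each point the value of $\hat f_n$ at its nearest observation. This never improves the order of the uniform error. *It preserves that order for all $f$ and $k$ as above if and only if $d\le4$.* For $d\le3$ it loses asymptotically at most a factor $2$. For $d\ge5$ an error $e$ becomes at worst of order $e^{1/2+2/d}$, and the exponent is exact. More generally, we find how many evaluations of $\hat f_n$ preserve the order of the error. A number of order $n(k/\log n)^{(d-4)/4}$ suffices whenever there are that many observations, and in each dimension there are $f$ and $k$ for which it is needed.

Devroye and Wagner [5] proved strong uniform consistency of $\hat f_n$ in $\mathbb R^d$. Rates, in terms of the smoothness of $f$, are given by Mack [11], Dasgupta and Kpotufe [4], and Zhao and Lai [15]. A step version of the kernel estimate is used in [1]. The closest results known to us concern classification: Xue and Kpotufe [14] and Györfi and Weiss [6] compute a nearest neighbor rule on a subsample and show that its rate bounds under Lipschitz-type conditions survive. Here we compare the actual errors, density by density. The main step shows that if $\hat f_n$ happens to be accurate, then it must vary slowly, whatever $f$ may be.

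**2. The results.** Let $r(z)$ be the Euclidean distance from $z$ to its $k$th nearest observation, and let $B_z$ be the closed ball with center $z$ and radius $r(z)$. Writing $|B|$ for volume, put
$$\hat f_n(z)=(k-1)/(n|B_z|).$$
Choose $m=m(n)\le n$ and call $X_1,\dots,X_m$ the *sites*. Let $\tilde f_n(z)$ be the value of $\hat f_n$ at a site nearest to $z$. Set
$$e=\sup|\hat f_n-f|,\qquad \tilde e=\sup|\tilde f_n-f|,\qquad M=\sup f,$$
$$\epsilon=\frac{\log n}{k},\qquad \delta=\frac{n\log n}{mk},\qquad m_0=n\,\epsilon^{1-d/4}.$$
The letters $c$ and $C$ denote positive constants depending only on $d$.

**Theorem 1.** *Suppose that $f$ is uniformly continuous, $k/n\to0$ and $\delta\to0$. Then for each $\gamma>0$, with probability tending to one,*
$$\tilde e\le(2+\gamma)e+C\delta^{1/d}(Me)^{1/2}\tag{2.1}$$
*and*
$$e\ge cM\epsilon^{1/2}.\tag{2.2}$$
*In the other direction, $e/\tilde e$ is bounded in probability.*

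Together, (2.1) and (2.2) give
$$\tilde e\le\{2+\gamma+C(m_0/m)^{1/d}\}\,e.\tag{2.3}$$
For $m=n$ the condition $\delta\to0$ is just $k/\log n\to\infty$. In that case $m_0/m\to0$ if $d\le3$, and $m_0/m=1$ if $d=4$. For $m=n$ and any $d$, the last term of (2.1) is at most $CM(e/M)^{1/2+2/d}$.

The proof rests on a deterministic lemma. We write $A\phi(z)$ for the mean of a function $\phi$ over $B_z$.

**Lemma.** *Let $r$ be any positive function on $\mathbb R^d$ with $|r(y)-r(z)|\le|y-z|$, and let $g$ be a positive multiple of $r^{-d}$. If $g$ is bounded and $|g-Ag|\le\eta$ everywhere, then*
$$|g(y)^{1/2}-g(z)^{1/2}|\le C\eta^{1/2}\qquad\text{whenever } y\in B_z.\tag{2.4}$$

PROOF. Let $\lambda$ be the supremum of the left side of (2.4). If the lemma is false, there is a sequence of examples with $\lambda>0$ and $\eta=o(\lambda^2)$. We suppress its index.

Choose a pair in (2.4) whose difference exceeds $\lambda/2$. Take the point with the larger value of $g$ as origin, and call the other point $w$. Since $w$ has the larger radius, $|w|\le r(w)$. Rescale space and $g$ so that $r(0)=g(0)=1$, which leaves $\eta/\lambda^2$ unchanged. Now $g=r^{-d}$ and $\lambda\le2$. If $|w|>2$, replace $w$ by $2w/|w|$, where $r\ge2$. In either case
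$$|w|\le2,\qquad g(0)-g(w)\ge\lambda/4.\tag{2.5}$$

*Harmonic approximation.* Let $W$ be Brownian motion started at $x$, and let $U_0,U_1,\dots$ be uniform on $(0,1)$, all independent. Put $\tau_0=0$ and $Y_j=W(\tau_j)$, where $\tau_{j+1}$ is the first time after $\tau_j$ at which $|W-Y_j|=U_j^{1/d}r(Y_j)$. Given the past, $Y_{j+1}$ is uniform on $B_{Y_j}$, and $W$ stays in that ball during the step.

For $R\ge1$ let $D_R=\{|x|\le R\}$ and $G_R=\max_{D_R}g$. Let $h_R$ be the harmonic function in $D_R$ with boundary values $g$. For $|x|<R$, let $\sigma$ be the time at which $W$ reaches $\partial D_R$, and let $J=\min\{j:\tau_j\ge\sigma\}$.

On $D_R$ we have $r\ge1/G_R$. So the duration of a step begun there, truncated at $G_R^{-2}$, has conditional mean at least $cG_R^{-2}$. The first $J$ truncated durations sum to at most $\sigma+1$, and $E\sigma\le R^2$. Hence $EJ\le CG_R^2R^2$, and optional stopping gives
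$$|g(x)-Eg(Y_J)|\le C\eta G_R^2R^2.\tag{2.6}$$
Both $Y_J$ and $W(\sigma)$ lie in $B_{Y_{J-1}}$, and $h_R(x)=Eg(W(\sigma))$. By Minkowski's inequality,
$$|\{Eg(Y_J)\}^{1/2}-h_R(x)^{1/2}|\le2\lambda.\tag{2.7}$$
In particular, $h_R(0)\le30$ whenever the right side of (2.6) is at most $1$.

For fixed $K\ge2$, we claim that $G_{K/\lambda}$ stays bounded along the sequence. If $d\ge2$, move from $x_0=0$ along a ray, in steps $|x_{j+1}-x_j|=r(x_j)$. Then $g(x_j)^{1/2}\le1+j\lambda$, so $r(x_j)\ge(1+j\lambda)^{-1}$ and $\lambda|x_j|\ge\log(1+j\lambda)$. It follows that $g(x)^{1/2}\le\exp(\lambda|x|)+2$ for all $x$. If $d=1$, note that $G_1\le9$. If $G_R$ first reached $61$ at some $R\le K/\lambda$, then far enough along the sequence we would have $61\le g(R)+g(-R)=2h_R(0)\le60$. This proves the claim.

Harnack's inequality, (2.6) and (2.7) now give, uniformly for $1\le R\le K/\lambda$,
$$0\le h_R\le C,\qquad |g-h_R|\le C\lambda+o(\lambda^2)R^2\qquad\text{on }D_{3R/4}.\tag{2.8}$$
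Here $C$ does not depend on $K$.

*Passage to a limit.* Fix $t\ge1$ and take $K=4t$. Let $R_i=2^{i+1}t$, and let $R_l$ be the last of these not exceeding $K/\lambda$. By (2.8) and the interior gradient bound for harmonic functions, on $D_t$ we have
$$|\nabla(h_{R_{i+1}}-h_{R_i})|\le C\lambda/R_i+o(\lambda^2)R_i\quad(0\le i<l),\qquad |\nabla h_{R_l}|\le C\lambda/t.$$
Summing gives $|\nabla h_{R_0}|\le C\lambda/t+o(\lambda)$ on $D_t$. By (2.8), the function $v=(g-1)/\lambda$ therefore satisfies $|v|\le C+o(1)$ on $D_t$, with $C$ independent of $t$. Also $|v-Av|\le\eta/\lambda\to0$.

Since $r$ is Lipschitz,
$$|Av(y)-Av(y')|\le C\,\frac{|y-y'|}{r(y)}\,\sup_{B_y\cup B_{y'}}|v|.\tag{2.9}$$
By the Arzelà–Ascoli theorem, $\lambda$, $r$ and $v$ converge along a subsequence, the last two locally uniformly. Denote the limits by the same letters. Then $v$ is bounded, $v=Av$, and $r^{-d}=1+\lambda v$, so that $r$ is bounded away from zero. By (2.5), $v$ is not constant.

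*The limit cannot exist.* The function $r^{-d}$ also equals its own mean over each $B_z$. For $y\in B_z$, integration over a cone in $B_z$ with vertex $y$ gives
$$C\ge\int_{B_z}r(x)^{-d}dx\ge\int_{B_z}\{r(y)+|x-y|\}^{-d}dx\ge c\log\{r(z)/r(y)\}.$$
Hence $r(y)\ge c\,r(z)$. Normalize $v$ to have infimum $0$ and supremum $1$. By (2.9), $v\ge v(y)/2$ within distance $c\,v(y)r(z)$ of $y$. Thus $v(z)=Av(z)\ge c\,v(y)^{d+1}$ for all $y\in B_z$.

Start $W$ at a point where $v\le\alpha^2$, and form the $Y_j$ with the limiting $r$. With probability at least $1-\alpha$, the nonnegative martingale $v(Y_j)$ never exceeds $\alpha$. Since $\tau_j\to\infty$, we then have $v(W(t))\le C\alpha^{1/(d+1)}$ for all $t$. Taking $\alpha$ small yields a starting point from which $Ev(W(t))\le1/3$ for all $t$. The same argument for $1-v$ yields one from which $Ev(W(t))\ge2/3$ for all $t$. But the total variation distance between the two laws of $W(t)$ tends to zero as $t\to\infty$. This contradiction proves the lemma. ∎

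PROOF OF THEOREM 1. Write $g=\hat f_n$ and $s=M\epsilon^{1/2}$, and note that $\epsilon\le\delta\to0$. Inequalities below hold on events of probability tending to one, and terms $o(1)$ are uniform in the points involved.

Let $\mu$ be the law of $X_1$, and let $N(S)$ count the observations in $S$. The relative deviation inequalities of Vapnik and Chervonenkis ([3], Theorem 5.1) imply that, simultaneously for all balls and all differences of two balls,
$$|N(S)-n\mu(S)|\le C\{(n\mu(S)\log n)^{1/2}+\log n\}.\tag{2.10}$$
Almost surely $k\le N(B_z)\le k+d$ for every $z$. Therefore
$$n\mu(B_z)=k\{1+O(\epsilon^{1/2})\},\qquad g\le2M,\qquad |g-Af|\le Cs,\qquad |g-Ag|\le e+Cs.\tag{2.11}$$
Applied to the sites alone, (2.10) shows that an open ball containing no site has probability at most $C\delta k/n$. If the radius of such a ball is $t\,r(w)$, where $w$ is any point, then it contains a point $y$ with
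$$f(y)\le C_1\delta t^{-d}g(w).\tag{2.12}$$
Finally, since $r$ has Lipschitz constant $1$,
$$|g(y)-g(w)|\le Ct\,g(w)\qquad\text{if } |y-w|\le t\,r(w),\ t\le\tfrac12.\tag{2.13}$$

*Proof of (2.2).* We shall obtain the slightly stronger statement
$$\min(e,\tilde e)\ge cs\quad\text{if }k\le n^{0.9},\qquad s=o(e)\quad\text{if }k>n^{0.9}.\tag{2.14}$$

Suppose $k\le n^{0.9}$. Put $l=\lfloor n^{0.04}\rfloor$, so that $l\le m$ for large $n$, and put $\beta=c_0\epsilon^{1/2}$. Condition on $X_1,\dots,X_l$. For each $i\le l$ with $f(X_i)\ge M/2$, let $S_i\subset T_i$ be the balls about $X_i$ of volumes $(k-1)/\{n(1\pm\beta)f(X_i)\}$. At least a fixed positive fraction of the indices qualify. Since $l^2k/n\to0$, the $T_i$ are disjoint and contain no other $X_j$ with $j\le l$.

If $S_i$ receives at least $k-1$ of the remaining observations, or $T_i$ at most $k-2$, then $|g-f|\ge\beta M/2$ at the site $X_i$. The two expected counts differ by at most $C\beta k$. If that of $T_i$ is at most $k$, the second event has probability at least $1/3$. Otherwise that of $S_i$ is at least $k-C\beta k$. By Stirling's formula the first event then has probability at least $c\exp(-C\beta^2k)$, which exceeds $n^{-0.01}$ if $c_0$ is small.

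One alternative applies to at least half of the qualifying indices. Multinomial counts are negatively associated [8], so the probability that none of the corresponding events occurs is at most the product of the separate probabilities. This product tends to zero.

Suppose $k>n^{0.9}$. We may assume $e<M/8$. Choose $R$ so that $f<M/8$ outside $D_{R-1}$, and let $z$ maximize $g(z)+M|z|^2/(8R^2)$ over $D_R$. Then $g(z)\ge3M/4$. Hence $z\in D_{R-1}$, the radius $r(z)$ is of order $(k/n)^{1/d}$, and $B_z\subset D_R$. Averaging over $B_z$ gives
$$e+Cs\ge g(z)-Ag(z)\ge Mr(z)^2/(24R^2).$$
The right side is at least of order $n^{-0.2}$, while $s=O(n^{-0.4})$. This proves (2.14). By (2.11), the lemma now applies with $\eta=Ce$.

*Proof of (2.1).* Fix $z$, let $x$ be its nearest site, and put
$$\theta=|z-x|/r(x),\qquad \theta_0=(4C_1\delta)^{1/d},\qquad \theta_1=\delta^{1/(2d)}.$$
The open ball about $z$ of radius $|z-x|$ contains no site. For each $t\le\theta$ it contains a ball of radius $t\,r(x)$ with $x$ on its boundary.

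If $\theta\ge\theta_0$, then (2.12) supplies $y$ within $2\theta_0r(x)$ of $x$ with $f(y)\le g(x)/4$. The site nearest to $y$ is within $4\theta_0r(x)$ of $x$. By (2.13), both $g(y)$ and $\tilde f_n(y)$ equal $(1+o(1))g(x)$. Thus
$$g(x)\le2\min(e,\tilde e)\qquad\text{if }\theta\ge\theta_0.\tag{2.15}$$
Let $K\ge2$ be a large constant depending only on $d$. There are three cases.

(i) $\theta\ge\theta_1$. The preceding argument with $t=\theta_1$ gives $g(x)\le(1+o(1))e$. Since $r(z)\le2|z-x|/\theta_1$, the open ball about $z$ of radius $\theta_1r(z)/2$ contains no site, and in the same way $g(z)\le(1+o(1))e$. Hence $f(z)\le(2+o(1))e$, and so
$$|\tilde f_n(z)-f(z)|\le(2+o(1))e.$$
For later use, note that $B_z$ contains a site, because $\mu(B_z)\sim k/n$. Thus $r(x)\le2r(z)$. By (2.15), $g(z)\le2^{d+1}\tilde e$ and $f(z)\le3\tilde e$.

(ii) $\theta<\theta_1$ and $g(x)\le Ke$. Here (2.13) gives $|g(z)-g(x)|=o(e)$.

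(iii) $\theta<\theta_1$ and $g(x)>Ke$. By (2.15), $\theta<\theta_0$. Apply the lemma along segments from $x$, in twelve steps of length at most $r(x)/2$. If $K$ is large, then inductively $g\le2g(x)$, and hence $r\ge r(x)/2$, at each step. We obtain
$$|f(y)-g(x)|\le C\{e\,g(x)\}^{1/2}\le g(x)/10\qquad\text{for }|y-x|\le6r(x).\tag{2.16}$$

Let $\omega$ be the oscillation of $f$ within distance $2r(x)$ of $x$. The symmetric difference of $B_z$ and $B_x$ has volume at most $C\theta|B_x|$ and probability at most $C\theta k/n$. Apply (2.10) to its two parts, and recall that $|N(B_z)-N(B_x)|\le d$. This gives
$$|\mu(B_z)-\mu(B_x)|\le C(k/n)\{(\theta\epsilon)^{1/2}+\epsilon\}.$$
On the other hand,
$$\mu(B_z)-\mu(B_x)=f(x)(|B_z|-|B_x|)+O(\theta\omega|B_x|).$$
Divide by $|B_x|$, and use $|B_z|/|B_x|=g(x)/g(z)$ and $f(x)\ge0.9\,g(x)$. The result is
$$|g(z)-g(x)|\le C\theta\omega+o(s).\tag{2.17}$$
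Here $\theta\le C\delta^{1/d}$, $\omega\le C(Me)^{1/2}$ and $s\le Ce$. Since $\tilde f_n(z)=g(x)$, the three cases prove (2.1).

*Proof that $e=O_P(\tilde e)$.* In cases (i) and (ii) we found $|g(z)-f(z)|\le C\tilde e+o(e)$. We reduce case (iii) to a single nonrandom point.

Where $f(z)>0$, let $a(z)$ be the radius of a ball of volume $k/(nf(z))$. Let $Z$ be the nonrandom set of such $z$ for which $f(z)/2\le f\le2f(z)$ within distance $4a(z)$ of $z$. By (2.16), every point in case (iii) belongs to $Z$, so we may assume that $Z$ is not empty.

For $z\in Z$, let $u(z)$ be the mean of $f$ over the ball about $z$ of probability $k/n$. The first part of (2.11) gives $|g-u|\le Cs$ on $Z$. Choose a nonrandom $z_0\in Z$ at which $|u-f|$ is at least half its supremum over $Z$. Then
$$e\le C\tilde e+o(e)+Cs+2|g(z_0)-f(z_0)|.$$
By (2.14), $s\le C\tilde e+o(e)$. In view of (2.17), it remains to show that $\theta\omega=O_P(\tilde e)$ at $z_0$ when that point falls in case (iii).

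Put $a=a(z_0)$ and $b=\{mf(z_0)\}^{-1/d}$, so that $b/a\to0$. Let $\Omega$ be the oscillation of $f$ on the closed ball $H$ of radius $3a$ about $z_0$. The distance $T$ from a fixed point of $H$ to its nearest site satisfies
$$P[T>tb]\le\exp(-ct^d),\qquad tb\le a.\tag{2.18}$$
With (2.16), this gives $\theta\omega=O_P(b\Omega/a)$.

Fix $0<\alpha<1$. Subdividing a segment in $H$ gives nonrandom points $y,y'\in H$ with
$$|y-y'|\le\alpha b,\qquad |f(y)-f(y')|\ge\alpha b\Omega/(7a).$$
They have the same nearest site unless the two smallest distances from $y$ to the sites differ by at most $2\alpha b$. Given that the smallest is $T\le a/2$, this has probability at most $C\alpha(2+T/b)^{d-1}$. By (2.18), its unconditional probability is at most $C\alpha+o(1)$. Outside this event, $2\tilde e\ge|f(y)-f(y')|$. Thus $b\Omega/a=O_P(\tilde e)$, which completes the proof. ∎

The last terms in (2.1) and (2.3) cannot be reduced in order, in any dimension.

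**Theorem 2.** *Let $f(z)$ be proportional to $(1+|z|^2)^{-(d+1)/2}$, let $k=\lceil n^{4/(d+4)}(\log n)^{d/(d+4)}\rceil$, and suppose $\delta\to0$. With probability tending to one,*
$$e\le C\Big(\frac{\log n}{n}\Big)^{2/(d+4)},\qquad \tilde e\ge c\Big(\frac{\log n}{m}\Big)^{1/d}.\tag{2.19}$$
*The second bound holds for every estimate whose value at $z$ is determined by the sample and the site nearest to $z$.*

Substitution in (2.19) gives $\tilde e\ge c\,\delta^{1/d}(Me)^{1/2}$ and $\tilde e\ge c(m_0/m)^{1/d}e$. For $m=n$ and $d\ge5$, it gives $\tilde e\ge c\,e^{1/2+2/d}$, and $\tilde e/e\to\infty$ in probability.

PROOF. Put $p=k/n$ and $w=1+|z|$. If $r(z)\le w/2$, then on $B_z$ the density is of order $w^{-d-1}$ and its second derivatives are $O(w^{-d-3})$. By (2.11), $r(z)^d\le Cpw^{d+1}$. Taylor's formula gives
$$|Af(z)-f(z)|\le Cp^{2/d}w^{2/d-d-1}\le Cp^{2/d}.$$
If $r(z)>w/2$, then $\mu(B_z)\ge c/w$, so $w\ge c/p$. Both $f(z)$ and $g(z)$ are then at most $Cp^{d+1}\le Cp^{2/d}$. Hence $e\le C(p^{2/d}+s)$, which is the first bound.

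For the second, let $a=c_0(m^{-1}\log m)^{1/d}$ with $c_0$ small. The region $1\le|z|\le2$ contains at least $cm/\log m$ disjoint balls of radius $4a$. For each, consider the event that it contains exactly one site and that this site is within $a$ of its center. The probability is $mq(1-Q)^{m-1}$, where $q$ and $Q$ are the probabilities of the balls of radii $a$ and $4a$. For small $c_0$ and large $m$ this exceeds $m^{-1/2}$.

By the corresponding multinomial formula, any two of these events have joint probability at most $1+o(1)$ times the product of their probabilities. Chebyshev's inequality shows that one of them occurs, with probability tending to one. Its site is then the nearest site throughout a ball of radius $a$, on which $f$ varies by at least $ca$. Finally, $\delta\to0$ implies $\log m\ge c\log n$. ∎

We now take $d=1$ and turn to the step function of [12]. If $x<x'$ are consecutive observations, $f_n^*$ equals $\hat f_n(x)$ on $[x,x')$. It is zero before the first observation and from the last observation on. Put $e^*=\sup|f_n^*-f|$.

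**Theorem 3.** *Let $k/\log n\to\infty$ and $k/n\to0$. For every uniformly continuous density on the line and every $\gamma>0$,*
$$P[\tfrac13-\gamma\le e^*/e\le2+\gamma]\to1.\tag{2.20}$$
*For each such sequence $k$ there is a positive, uniformly continuous density for which $e^*/e$ tends in probability to $1/3$ along one subsequence and to $2$ along another.*

PROOF. We use (2.11)–(2.14) with $m=n$. For consecutive observations $x<x'$, put $\theta=(x'-x)/r(x)$.

If $\theta\le2\theta_0$, then $g$ varies on $[x,x']$ by $O(\epsilon M)=o(e)$. If $2\theta_0<\theta<\theta_1$, then (2.12) and (2.13) give $g(x)\le2e$, and again $g$ varies by $o(e)$. On these gaps the errors of the two estimates agree to within $o(e)$.

Consider a gap with $\theta\ge\theta_1$, or one of the two unbounded gaps. Every $w$ in its closure is an endpoint of an open interval of length $\theta_1r(w)/4$ that contains no observation. By (2.12) and (2.13), $g(w)\le(1+o(1))e$. So $f_n^*\le(1+o(1))e$ and $f\le(2+o(1))e$ on the gap. This proves the upper bound.

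For the lower bound, a bounded gap with $\theta\ge\theta_1$ contains a point where $f=o(g(x))$. Hence $g(x)\le(1+o(1))e^*$, and by continuity $f\le(2+o(1))e^*$ on $[x,x']$. Let $z\in[x,x')$. If $x\in B_z$, then $g(z)\le2g(x)$. Otherwise $[x',z+r(z)]$ contains $k$ observations, so $x'$ is not the last one, and
$$g(z)\le g(x')=f_n^*(x')\le f(x')+e^*\le(3+o(1))e^*.$$

On the closures of the unbounded gaps, $f\le e^*$. By continuity, the first and last nonzero values of $f_n^*$ are therefore at most $2e^*$. These values bound $g$ on the left and right unbounded gaps respectively. This proves (2.20).

*Two profiles.* For a nonnegative function $\phi$, define $\rho(z)$ by $\int_{z-\rho}^{z+\rho}\phi=2$. Let $u=1/\rho$, which is the mean of $\phi$ over this window. For both profiles below, $\rho$ is uniquely determined.

The first profile is $2$ on $[0,4]$ and zero elsewhere. Here $|u-\phi|\le1$, and $u=1$ at the two jumps.

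The second is
$$\phi(z)=\begin{cases}\min\{(z+8)/2,\,2\},&-8\le z\le-2,\\ 2+24z,&0\le z\le1,\\ (53-z)/2,&1\le z\le53,\\0,&\text{otherwise.}\end{cases}$$
Here $u(-2)=1$ and $u(0)=3$. We check that $|u-\phi|\le1$ outside $(-2,0)$.

On $[-3,-2]$ we have $1\le u\le2=\phi$. On $[0,1/6]$ the window ends at $1/3$, so with $t=1-3z$,
$$u-\phi=3/t+8t-10\in[-1,1].$$
If the window lies in $[0,1]$, then $u=\phi$. If it contains $1$, then $\rho\le1/23$ and $|u-\phi|\le12\rho<1$. In all remaining cases $\phi$ has Lipschitz constant $1/2$ on the window, so $|u-\phi|\le\rho/4$. This suffices if $\rho\le4$. If $\rho>4$, then $u<1/4$, and $\phi(z)\le1$ since otherwise the window would have mass greater than $2$.

*Inserting a profile.* Fix a positive, uniformly continuous density $f_0$ and a height $h>0$. For sample size $n$, consider the density
$$(1-q)f_0(z)+h\phi\big((z-b)/L\big),\qquad L=(k-1)/(2nh),\tag{2.21}$$
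where $q=O(k/n)$ is the mass of the second term. Remove the jumps of that term by linear interpolation outside its support, on intervals of length $o(\min(L,1/n))$. Let $b\to\infty$ so fast that $f_0$ gives mass $o(1/n)$ to $(b/2,\infty)$.

With probability tending to one, no observation falls in the interpolation intervals, and the two terms produce groups of more than $k$ observations, at least $b/3$ apart. Wherever $B_z$ meets both groups, $g(z)=o(1)$. To the left of $3b/4$, both errors tend to zero in probability. This follows from the uniform consistency of $\hat f_n$ under the present hypotheses [5] and from (2.20), applied to the first group. In particular, $f_n^*=o_P(1)$ between the groups.

In the coordinate $(z-b)/L$, the counting measure of the second group, multiplied by $2/(k-1)$, converges in probability to the measure with density $\phi$, uniformly over intervals. Hence, to the right of $3b/4$, $g/h$ converges uniformly to $u$. Also the observations become dense where $\phi>0$.

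For the first profile it follows that $e\le h+o_P(1)$. Just before the first observation of the second group, $f_n^*=o_P(1)$ while the density is at least $2h$. So $e^*\ge2h-o_P(1)$.

For the second profile, points just to the left of the jump at $0$ give $e\ge3h-o_P(1)$. Across the central gap $f_n^*=h+o_P(1)$, while the density stays between $0$ and $2h+o_P(1)$. Together with the bound on $|u-\phi|$, this gives $e^*\le h+o_P(1)$.

*A single density.* Start with a normal density and apply (2.21) repeatedly, alternating the profiles. At stage $j$ use height $h_j=2^{-j^2}$ and sample size $n_j>n_{j-1}$, where $n_0=1$, and call the resulting density $f_j$. Take $n_j$ so large that the inserted mass $q_j$ is at most $h_j/n_{j-1}$, and that the two relevant bounds above hold to within $h_j/j$ with probability at least $1-1/j$.

The $f_j$ converge uniformly and in $L^1$ to a uniformly continuous density $f$, which is positive because $\prod(1-q_j)>0$. Moreover,
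$$\sup|f-f_j|=o(h_j),\qquad n_j\int|f-f_j|\to0.$$
Thus the bounds at sample size $n_j$ remain valid under $f$, to within $o_P(h_j)$. With (2.20), they give the two limits. ∎

**3. Acknowledgment.** The lemma is an analogue of the gradient inequality of Li and Nirenberg [9] for nonnegative functions with bounded Laplacian. The last step of its proof is a special case of the converse mean value theorems studied by Veech [13] and by Hansen and Nadirashvili [7], and the random walk on balls comes from that literature. Comparison with harmonic functions on successive scales is a familiar device in elliptic regularity; see, for example, [2].
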